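\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times, amsthm, amsmath, amssymb, hyperref}

\newenvironment{thmtag}[1]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries Theorem #1.}]\itshape}{\end{trivlist}}

\newcommand{\eod}{{${}$\\}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\wt}{{\mathbf w}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bO}{{\mathbf 1}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\title{STDP on coincidence detectors competes with excitatory networks\\ of any depth, up to a logarithmic noise gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

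\begin{document}
\maketitle

\begin{abstract}
Balduzzi and Besserve regularize spike-timing dependent plasticity (STDP) by limiting a neuron's response to uncorrelated noise. We show that the same constraint, imposed on the output of an excitatory network, makes the network learnable whatever its depth, provided the learner faces logarithmically weaker noise. Suppose a network with $N$ inputs and $s$ nonnegative synapses fires at most half the time on Bernoulli noise of rate $q$, and let $q/p$ be a large constant times $\log s$. We prove that {\rm (i)} every input that makes it fire triggers one of a family of coincidence detectors of fan-in $O(\log s)$, a family that is almost silent on noise of rate $p$. Consequently {\rm (ii)} one neuron with stochastic synapses and regularized STDP, reading a fixed layer of $N^{O(\log s)}$ detectors, stays quiet at rate $p$ and rarely misses a rewarded input that the network detects, on any input sequence of quasipolynomial length or longer. The logarithmic gap is necessary for both statements. When $\log^2 s\le q/p\le p^{-1/20}$ and $p\ge s^{-1/2}$, a variant of the rule learns from $p^{-O(\log s/\log(q/p))}\log N$ examples, and {\rm (iii)} no algorithm improves this exponent by more than a constant factor if the network may use arbitrary increasing nonlinearities. For threshold networks the same lower bound holds for running time, assuming subexponentially secure pseudorandom functions.
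\end{abstract}

\section{Introduction}

A synapse sees the spikes of two neurons and a diffuse reward signal. What matters to the animal is the output of a network that may be many layers deep. Whether local changes can optimize that output is the question behind Balduzzi and Besserve's study of STDP \cite{bb}. Their model neuron, the \emph{selectron}, is a threshold unit with nonnegative weights. Their guarantees cover one or two layers and are controlled by the sum of those weights. In their experiments the sum is replaced by something a cell can measure: its firing rate on uncorrelated noise, during an offline phase modelled on sleep.

The replacement was made for physiological reasons. However, unlike the weights of a single cell, the response to noise is a property of everything upstream. This paper shows that bounding it changes what can be learned. Excitatory networks are cryptographically hard to learn in general \cite{dlmsww}. Yet those that stay quiet on noise logarithmically stronger than the background can all be matched, in quasipolynomial time, by one local rule that assigns no credit to hidden neurons.

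\paragraph{Overview.}
Section \S\ref{s:circuits} poses reward maximization over all excitatory networks of a given size, subject to a bound on their response to noise. The main structural result, in \S\ref{s:cover}, is that any feasible network can be covered by coincidence detectors of logarithmic fan-in that are jointly quiet on weaker noise. Section \S\ref{s:learning} shows that regularized STDP, acting on a fixed layer of such detectors, does nearly as well as every cover. It therefore nearly attains the global optimum, when punished inputs have no more coincidences than the weaker noise. Section \S\ref{s:limits} shows that the gap in noise levels is the right one for this neuron and that, over a range of gaps, no other learner has an essentially better exponent. Limitations are discussed in \S\ref{s:discussion}, and the proofs are in the appendices.

\paragraph{Related work.}
Reward-modulated plasticity can follow the gradient of expected reward in arbitrary networks \cite{bartlett, seung}, which need not lead to a global optimum. Convergence results for STDP and related rules concern single neurons or specific architectures \cite{lnm, jaffard, dexheimer}. Here the benchmark ranges over all excitatory architectures. Our learner is assembled from familiar parts. Its fixed layer is Marr's codon representation \cite{marr}, and it potentiates the synapse that triggered the spike, as in \cite{dexheimer}. Its analysis uses a logarithmic potential and a weight floor, as in online learning \cite{littlestone, herbster, orseau}.

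Arbitrary monotone functions can be learned to constant accuracy under the uniform distribution in time $N^{O(\sqrt N)}$ \cite{bt}. Faster algorithms restrict the depth \cite{lmn} or the wiring \cite{malach}, and there are hardness results for small monotone circuits \cite{dlmsww, cdgs}. We avoid these by changing the task. It is one-sided, like minimum volume set estimation \cite{scott}, and the gap in noise levels plays the role of a margin.

The structural result uses Razborov's approximation method \cite{razborov}, Pudl\'ak's extension of it to real-valued gates \cite{pudlak}, Rossman's closure under product noise \cite{rossman}, and the spread lemma \cite{alwz, rao, bcw}. The closest work is that of Cavalar, Kumar and Rossman \cite{ckr}, following Harnik and Raz \cite{hr}. They show that small AND/OR circuits cannot accept sparse inputs of limited independence while rejecting denser noise. Sheshadri \cite{sheshadri} obtains related bounds with pseudorandom noise. Those papers aim at circuit lower bounds. We need a cover of \emph{every} accepted input, for real-valued gates, and we obtain it with the optimal gap. The step that gives the optimal gap is Lemma~\ref{l:closure}, which removes the dependence on $N$ from the closure estimate of \cite{rossman, ckr}. Its comparison of two noise levels was inspired by \cite{lwz}. The general idea of turning lower bound techniques into learning algorithms is due to \cite{lmn, cikk}.

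\section{Excitatory circuits}
\label{s:circuits}

We identify an input $\x\in\{0,1\}^N$ with the set of lines that spike. Let $Z_q$ denote Bernoulli noise, in which each line spikes independently with probability $q$. The \emph{noise response} of a function $f:\{0,1\}^N\to\{0,1\}$ is
\[
\rho_q(f):=\bP\big(f(Z_q)=1\big).
\]
Each input is followed by a neuromodulatory signal $\nu\in\{-1,0,+1\}$. Logarithms are natural.

\begin{defn}
An \textbf{excitatory circuit} of size $s$ is a sequence of $s$ gates. Each gate computes $\psi(g',g'')$, where $g'$ and $g''$ are input bits or earlier gates, and $\psi:\bR^2\to\bR$ is nondecreasing in both arguments. Different gates may use different $\psi$. The last $\psi$ takes values in $\{0,1\}$ and gives the output.
\end{defn}

These are the monotone real circuits of \cite{pudlak}. A selectron $H(\wt^\intercal\x-\vartheta)$, with $H$ the Heaviside function and $m$ nonnegative weights, needs at most $m$ gates. Hence a feedforward selectron network with $s$ synapses has size at most $s$, whatever its depth, weights and thresholds. Recurrent networks can be unrolled in time. Leaky integration, sigmoids, rectifiers and increasing dendritic nonlinearities are also allowed. Inhibition and reset after a spike are not.

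\paragraph{Constrained reward maximization.}
Let $\cF_{s,q}$ be the class of functions $f$ that are computed by excitatory circuits of size at most $s$ and satisfy $\rho_q(f)\le\frac12$. The network analog of the selectron's optimization problem is
\begin{equation}
\label{e:goal}
\text{maximize }\ \bE\big[\nu\cdot f(\x)\big]
\quad\text{subject to }\ f\in\cF_{s,q}.
\end{equation}
We omit the margin from the reward used in \cite{bb}, since a gate can rescale it at will. The maximum is over architectures as well as weights, and only the output is constrained.

The learner will face noise of a lower rate $p$. We call
\[
\Gamma:=q/p
\]
the \emph{\textbf{gap}}. Thus the benchmark consists of the networks that would not fire habitually even if the background were $\Gamma$ times stronger.

\begin{rem}[the gap as a ratio of time constants]\eod
The probability of a background spike is roughly a firing rate times the length of a coincidence window. A gap of $\Gamma$ therefore corresponds to a window that is $\Gamma$ times shorter, provided the patterns are timed precisely enough to survive the shortening.
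\end{rem}

\section{Relation to coincidence detectors}
\label{s:cover}

The \emph{coincidence detector} on a set $A$ of lines fires when $A\subseteq\x$. It is a selectron with unit weights and threshold $|A|-\frac12$.

\begin{defn}
A family $\cG$ of sets of lines \textbf{covers} $f$ if every $\x$ with $f(\x)=1$ contains a member of $\cG$. Its \textbf{cost} $c_p(\cG):=\sum_{A\in\cG}p^{|A|}$ is the expected number of its detectors that fire on $Z_p$.
\end{defn}

\begin{thm}[quiet networks are covered by small coincidences]\label{t:cover}\eod
There is an absolute constant $C\ge81$ with the following property. Let $s,t\ge1$ be integers, let $q,\delta\in(0,\frac12]$, and suppose that
\begin{equation}
\label{e:gap}
\Gamma\ \ge\ C\cdot\Big(t+\log\frac s\delta\Big)\cdot\Big(\frac s\delta\Big)^{1/t}.
\end{equation}
Then every $f\in\cF_{s,q}$ is covered by a family $\cG$ of sets of size at most $2t$ with
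\[
c_p(\cG)\ \le\ \kappa(f):=\frac{16\,\rho_q(f)}{\Gamma}+\delta .
\]
\end{thm}

Neither the depth nor the number of inputs appears. To read the condition, take $\delta=1/\Gamma$, so that $\kappa(f)\le9/\Gamma$, and suppose that $s$ is large and $\Gamma\le s$. Then \eqref{e:gap} holds in each of the following cases:
\begin{align}
\Gamma&\ge 40C\log s, & t&=\lceil\log s\rceil; \label{e:small}\\
\Gamma&\ge \log^2 s, & t&=\lceil 6\log s/\log\Gamma\rceil. \label{e:large}
\end{align}
Indeed $(s/\delta)^{1/t}$ is at most $e^2$ in the first case and at most $\Gamma^{1/3}$ in the second. A logarithmic gap gives logarithmic fan-in, and a gap that is a power of $s$ gives constant fan-in.

\begin{rem}[comparison with the Kahn--Kalai theorem]\eod
Park and Pham \cite{pp} proved that every monotone function with $\rho_q(f)\le\frac12$ has a cheap cover at a logarithmically smaller rate. The sets in their cover may be as large as the minimal inputs that $f$ accepts, so there may be exponentially many candidates. Theorem~\ref{t:cover} says that functions with small circuits have covers by small sets. This is what makes learning possible.
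\end{rem}

Call a distribution \emph{$(p,d)$-sparse} if $\bP(A\subseteq\x)\le p^{|A|}$ whenever $|A|\le d$. The noise $Z_p$ is an example, but larger groups of lines may be dependent in any way. A union bound over the cover gives a counterpart, for all excitatory networks and for dependent inputs, of the bound on a single selectron's firing rate in \cite[Theorem 1]{bb}.

\begin{cor}[spike frequency in deep networks]\eod
If \eqref{e:gap} holds, $f\in\cF_{s,q}$ and $\x$ is $(p,2t)$-sparse, then $\bP(f(\x)=1)\le\kappa(f)$.
\end{cor}

\section{An error bound for regularized STDP}
\label{s:learning}

A neuron knows neither the network it competes with nor that network's cover. We show that it needs neither.

\paragraph{Setup.}
The neuron has one synapse for each set $A$ of at most $d$ lines. There are $M\le(N+1)^d$ of them, including $A=\emptyset$, which supplies spontaneous activity. Each detector is scaled to have mean output $1$ on $Z_p$:
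\[
\phi_A(\x):=p^{-|A|}\cdot\bO_{A\subseteq\x},
\qquad
V(\x):=\sum_A\wt_A\,\phi_A(\x).
\]
An input is presented for one unit of time, during which synapse $A$ transmits as an independent Poisson process of rate $\wt_A\phi_A(\x)$. The first transmission triggers a spike, written $y=1$, and the neuron is refractory for the rest of the presentation. Thus $\bP(y=1)=1-e^{-V(\x)}$. Note that $\bE V(Z_p)=\|\wt\|_1$, so the mean drive under noise is exactly the total synaptic weight.

\paragraph{Regularized STDP.}
Fix a budget $0<\omega\le\frac23$. Weights never fall below the floor $\bb$ given by $\bb_A=\frac{\omega}{4M}$ for $A\neq\emptyset$ and $\bb_\emptyset=\frac\omega{4M}+\frac\omega4$. They start at any $\wt\ge\bb$ with $\|\wt\|_1=\omega$. As in \cite{bb}, learning alternates between two phases. An online phase lasts at most $D$ presentations, and the learning rate is $\alpha=\frac{\omega}{2D}$.
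\begin{itemize}
\item \emph{Online.} Weights change only if $y=1$ and $\nu=1$. They then change according to one of two rules:
\begin{align}
\text{causal rule:}\quad&\Delta\wt_A=\alpha\cdot\bO_{A\text{ triggered the spike}}, & D&=2M; \label{e:causal}\\
\text{shared rule:}\quad&\Delta\wt_A=\alpha\cdot\wt_A\phi_A(\x)/V(\x), & D&=\lceil 2p^{-d}\rceil. \label{e:shared}
\end{align}
\item \emph{Offline.} Replace $\wt$ by $\bb+\lambda(\wt-\bb)$, with $\lambda\in(0,1]$ chosen to restore $\|\wt\|_1=\omega$.
\end{itemize}
The causal rule potentiates the synapse whose transmission coincides with the output spike. It is the fast time constant limit of STDP from \cite{bb}, applied to transmitted spikes and gated by reward. The shared rule divides the same amount of potentiation among the active synapses in proportion to their drive.

\begin{thm}[error bound against all quiet excitatory circuits]\label{t:learn}\eod
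Suppose \eqref{e:gap} holds. Let $d=2t$ and $n_0:=D\log(17M)$, and use either rule. Each pair $(\x^{(i)},\nu^{(i)})$ may be chosen in any way that depends only on earlier presentations.
\begin{enumerate}
\item[(i)] At all times, the neuron spikes with probability at most $\frac32\omega$ on a fresh input from any $(p,d)$-sparse distribution.
\item[(ii)] For every $f\in\cF_{s,q}$ and every fixed interval $I$ of $n$ consecutive presentations,
\[
\bE\,\underbrace{\#\big\{i\in I:\ \nu^{(i)}=1,\ f(\x^{(i)})=1,\ y^{(i)}=0\big\}}_{\text{rewards that $f$ detects and the neuron misses}}
\ \le\ \frac{4\kappa(f)}{\omega}\cdot(n+n_0).
\]
\end{enumerate}
\end{thm}

Part (i) bounds errors of commission, the loss studied in \cite{bb}. Part (ii) bounds errors of omission relative to every feasible network. It assumes nothing about the rewarded inputs, and $f$ need not detect all of them.

\begin{cor}[a local rule nearly attains the global optimum]\label{c:global}\eod
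Suppose \eqref{e:gap} holds with $\delta=1/\Gamma$, and let $d=2t$ and $\omega=6/\sqrt\Gamma$. Let the pairs $(\x^{(i)},\nu^{(i)})$ be i.i.d., and assume that punished inputs are sparse: $\bP(\nu=-1,\ A\subseteq\x)\le p^{|A|}$ whenever $|A|\le d$. Then for all $n\ge n_0$,
\[
\frac1n\sum_{i=1}^n\bE\big[\nu^{(i)}y^{(i)}\big]\ \ge\ \max_{f\in\cF_{s,q}}\bE\big[\nu\cdot f(\x)\big]-\frac{21}{\sqrt\Gamma}.
\]
\end{cor}

With the logarithmic gap \eqref{e:small}, both the number of synapses and the learning time $n_0$ are $N^{O(\log s)}$ under the causal rule. With the larger gaps \eqref{e:large},
\begin{equation}
\label{e:rates}
n_0=N^{O(\log s/\log\Gamma)}\ \text{ (causal rule)},
\qquad
n_0=p^{-O(\log s/\log\Gamma)}\cdot\log N\ \text{ (shared rule)}.
\end{equation}
In particular, if $s$ and $\Gamma$ are fixed powers of $N$, then learning takes polynomial time. If $\Gamma\ge p^{-1/2}$ in \eqref{e:large}, then the shared rule needs only $s^{O(1)}\log N$ presentations.

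\begin{rem}[robustness to changing stimuli]\eod
Theorem~\ref{t:learn} holds on every interval, with a different network on each if desired. No history can leave the neuron unable to learn a new pattern. The simulations in \cite{bb} found that classical STDP often fails to learn a second pattern, and that regularization helps.
\end{rem}

\section{Bounds on what other learners can do}
\label{s:limits}

The neuron of \S\ref{s:learning} uses a large fixed layer and never trains a hidden synapse. One might expect backpropagation, or some other algorithm, to do much better. In the worst case it cannot.

\begin{defn}
A \textbf{learner} is any randomized procedure that receives $n$ independent samples from a distribution $P$, and one test input, and outputs a bit. It \textbf{learns} a class $\cF$ at rate $p$ if the following holds whenever $P$ is supported on $\{f=1\}$ for some $f\in\cF$. The output is $1$ with probability at least $\frac23$ if the test input is drawn from $P$, and with probability at most $\frac13$ if it is $Z_p$.
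\end{defn}

With the parameters of Corollary~\ref{c:global} and $\Gamma\ge36^2$, the neuron learns $\cF_{s,q}$ from $n=\lceil n_0\rceil$ samples. Choose $i$ uniformly from $\{1,\dots,n\}$, present $i-1$ samples with $\nu=1$, and output the response to the test input. By Theorem~\ref{t:learn}, both error probabilities are at most $12/\sqrt\Gamma$.

\begin{thm}[the exponent is optimal]\label{t:lower}\eod
Let $s$ be sufficiently large, $p\ge s^{-1/2}$ and $\log^2s\le\Gamma\le p^{-1/20}$. Put $n^*:=p^{-\log s/(40\log\Gamma)}$. There is a number of inputs $N\le p^{-2}$ for which the following hold.
\begin{enumerate}
\item[(i)] Every learner for $\cF_{s,q}$ at rate $p$ needs more than $n^*$ samples.
\item[(ii)] Assume that subexponentially secure pseudorandom functions exist (see \S\ref{a:lower}). Then every learner at rate $p$ for the feedforward selectron networks in $\cF_{s,q}$ with at most $s$ synapses needs time more than $n^*$.
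\end{enumerate}
\end{thm}

Since $N\le p^{-2}$, both exponents in \eqref{e:rates} are optimal up to a constant factor in this range. It remains to ask whether the gap is needed.

\begin{thm}[the role of the gap]\label{t:gap}\leavevmode
\begin{enumerate}
\item[(i)] For infinitely many $s$ there are a rate $q\le\frac12$, a two-layer selectron network $f\in\cF_{s,q}$ and a distribution $P$ on $\{f=1\}$ with the following property. If $\Gamma\le\frac1{12}\log s$, then every cover of $f$ has cost at least $1$, and the neuron of \S\ref{s:learning} spikes on a fresh input from $P$ with probability at most $\frac32\omega$, for every $d$ and however long it is trained.
\item[(ii)] Let $p=q=\frac12$. For infinitely many $N$, every learner for the circuits of size $3N$ with $\rho_q(f)\le\exp(-N^{1/3}/16)$ needs more than $\exp(N^{1/3}/20)$ samples.
\end{enumerate}
\end{thm}

\section{Discussion}
\label{s:discussion}

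For excitatory circuits of polynomial size, the difficulty of learning is governed by the gap. With no gap, exponentially many examples can be needed. With a logarithmic gap, regularized STDP succeeds in quasipolynomial time, and with a polynomial gap it succeeds in polynomial time. Depth plays no part in the upper bounds. The offline noise test of \cite{bb} thus controls the capacity of an entire network through a single measurement at its output.

The results are worst-case statements and should not be read as a model of a cortical cell. The detector layer is very large, the gains $p^{-|A|}$ are unrealistic, and the neuron has stochastic synapses where the selectron has a hard threshold. The benchmark excludes inhibition. Punished inputs must be sparse, so the results concern detecting structure against a background, and not separating two arbitrary classes. Finally, we proved that a logarithmic gap is necessary for covers and for our neuron, but not for every learner. Whether a learner with inhibitory synapses can manage with a constant gap is open.

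\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theHsection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}

\bigskip
\noindent{\Large\textbf{Appendices}}

\section{Proof of Theorem~\ref{t:cover}}

We replace each gate by a function that depends only on small coincidences. Each replacement has two steps. First we credit every small set with the value that noise would almost certainly raise it to. This rarely changes the response to noise, and it leaves few large sets that matter. We then move those large sets into the cover.

The one external result we need is the spread lemma of \cite{alwz, rao}, in the form given in \cite[Theorem 3]{bcw}. A family $\cS$ of $k$-element sets is \emph{$r$-spread} if each nonempty set $T$ is contained in at most $r^{k-|T|}$ of its members.

\begin{lem}[spread lemma]\label{l:spread}\eod
There is a constant $B\ge1$ such that the following holds for $k\ge1$, $q,\eps\in(0,\frac12]$ and $r\ge Bq^{-1}\log(k/\eps)$. If $\cS$ is an $r$-spread family of at least $r^k$ sets of size $k$, then $Z_q$ contains a member of $\cS$ with probability at least $1-\eps$.
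\end{lem}

The cited statement has $k\ge2$. For $k=1$ the failure probability is at most $(1-q)^r\le\eps$.

Fix an integer $d\ge2$ and $q,\eps\in(0,\frac12]$. A real function $h$ on sets of lines has \emph{order} $d$ if
\[
h(\x)=\max\{h(A):A\subseteq\x,\ |A|\le d\}\quad\text{for all }\x.
\]
Such a function is nondecreasing. A set $A$ is \emph{critical} for $h$ if $h(K)<h(A)$ for all $K\subsetneq A$. Critical sets have size at most $d$, and every $\x$ contains a critical set $A$ with $h(A)=h(\x)$, namely a minimal subset with that value.

A \emph{violation} of $h$ is a pair $(K,a)$, with $|K|\le d$ and $a\in\bR$, such that
\[
h(K)<a\quad\text{and}\quad\bP\big(h(K\cup Z_q)<a\big)\le\eps.
\]
We call $h$ \emph{closed} if it has order $d$ and no violations.

\begin{lem}[closure, independently of $N$]\label{l:closure}\eod
For every $h$ of order $d$ there is a closed $h^*\ge h$, with values in the range of $h$, such that
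\[
\bP\big(h^*(Z_q)\neq h(Z_q)\big)\le2^d\sqrt\eps.
\]
\end{lem}

\begin{proof}
We construct functions $h=h_0\le h_1\le\cdots$ with values in the finite range of $h$. It suffices to remove violations whose level $a$ lies in this range. Indeed, since $\eps<1$, the level of any violation is at most $\max h$, and rounding it up to the range gives a violation.

If $h_{i-1}$ is not closed, choose such a violation $(K_i,a_i)$ with $a_i$ as large as possible. Set
\[
E_i:=\{\x:K_i\subseteq\x,\ h_{i-1}(\x)<a_i\},
\]
and let $h_i$ equal $a_i$ on $E_i$ and $h_{i-1}$ elsewhere. Then $h_i$ has order $d$, because it is the maximum of $h_{i-1}$ and the function equal to $a_i$ on supersets of $K_i$ and to $\min h$ elsewhere. Each step raises the value at $K_i$, so the process ends at a closed function $h^*$.

Whether $(K,a)$ is a violation depends only on the set where the function is at least $a$. Step $i$ does not change this set for $a>a_i$, and so $a_1\ge a_2\ge\cdots$. It follows that \emph{the sets $E_i$ are disjoint}: if $\x\in E_i$ and $j>i$, then $h_{j-1}(\x)\ge a_i\ge a_j$.

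We use disjointness at a lower noise level. Let $q':=1-\sqrt{1-q}\ge q/2$, so that $Z_q$ is distributed as the union of two independent copies of $Z_{q'}$. Put
\[
\pi_i:=\bP\big(h_{i-1}(K_i\cup Z_q)<a_i\big),
\qquad
\pi'_i:=\bP\big(h_{i-1}(K_i\cup Z_{q'})<a_i\big).
\]
If the union fails to reach $a_i$, then both copies fail, so $\pi_i\le(\pi_i')^2$. Also $\pi_i\le\eps$, and hence $\pi_i\le\sqrt\eps\,\pi'_i$. Conditionally on containing $K_i$, the noise $Z_q$ is distributed as $K_i\cup Z_q$, and likewise for $q'$. Therefore
\[
\sum_i\bP(Z_q\in E_i)=\sum_iq^{|K_i|}\pi_i
\le2^d\sqrt\eps\sum_i(q')^{|K_i|}\pi'_i
=2^d\sqrt\eps\sum_i\bP(Z_{q'}\in E_i)\le2^d\sqrt\eps.
\]
The functions $h^*$ and $h$ differ only on $\bigcup_iE_i$.
\end{proof}

\begin{lem}[closed functions have few critical sets]\label{l:count}\eod
Let $h$ be closed and $r:=Bq^{-1}\log(d/\eps)$. For every set $K$ and every $k\ge0$, at most $r^k$ critical sets $A\supseteq K$ have $|A\setminus K|=k$.
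\end{lem}

\begin{proof}
We use induction on $k$, for all $K$ at once. The case $k=0$ is clear. Let $k\ge1$ and suppose there are more than $r^k$ such sets $A$. Then $|K|+k\le d$. The family of differences $A\setminus K$ is $r$-spread, by the induction hypothesis applied to the sets $K\cup T$. By Lemma~\ref{l:spread}, $K\cup Z_q$ contains one of the sets $A$ with probability at least $1-\eps$.

Let $a$ be the smallest value of $h$ on these sets. Then $\bP(h(K\cup Z_q)<a)\le\eps$. Moreover $h(K)<a$, because $K$ is a proper subset of a critical set with value $a$. So $(K,a)$ is a violation, which is a contradiction.
\end{proof}

\begin{thmtag}{\ref{t:cover}}
Under \eqref{e:gap}, every $f\in\cF_{s,q}$ has a cover by sets of size at most $2t$ whose cost is at most $16\rho_q(f)/\Gamma+\delta$.
\end{thmtag}

\begin{proof}
Take $C:=81B$, $d:=2t$ and $\eps:=\big(\delta/(2s4^t)\big)^2$, and let $r$ be as in Lemma~\ref{l:count}. Since $\log(2t/\eps)\le6(t+\log(s/\delta))$, condition \eqref{e:gap} gives
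\begin{equation}
\label{e:rp}
rp\le\tfrac14(\delta/s)^{1/t}.
\end{equation}

\emph{The approximation.} We assign a function $\tilde g$ of order $t$ to each input bit and each gate $g$. Input bits are left unchanged. For a gate $g=\psi(g',g'')$, put $h_g:=\psi(\tilde g',\tilde g'')$. This has order $2t$: if $A',A''\subseteq\x$ have size at most $t$ and attain $\tilde g'(\x)$ and $\tilde g''(\x)$, then $A'\cup A''$ attains both. Let $h_g^*$ be given by Lemma~\ref{l:closure}, and define
\[
\tilde g(\x):=\max\{h^*_g(A):A\subseteq\x,\ |A|\le t\}\ \le\ h_g^*(\x).
\]
Write $F$ for the function $h^*_g$ at the output gate. It takes values in $\{0,1\}$. Let $\cG_1$ consist of the critical sets $A$ of $F$ with $F(A)=1$. Let $\cG_2$ consist of the sets of size greater than $t$ that are critical for some $h_g^*$. We take $\cG:=\cG_1\cup\cG_2$.

\emph{The family $\cG$ is a cover.} Suppose $f(\x)=1$ and $\x$ contains no member of $\cG_2$. For each gate, $h^*_g(\x)$ is attained on a critical subset of $\x$, which must have size at most $t$. Hence $\tilde g(\x)=h^*_g(\x)\ge h_g(\x)$. Since every $\psi$ is nondecreasing, induction along the circuit gives $\tilde g(\x)\ge g(\x)$ for all gates. Thus $F(\x)=1$, and $\x$ contains a member of $\cG_1$.

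\emph{The cost of $\cG_2$.} By Lemma~\ref{l:count} with $K=\emptyset$, and by \eqref{e:rp},
\[
c_p(\cG_2)\le s\sum_{k>t}(rp)^k\le\frac s3\,(rp)^t\le\frac\delta2.
\]

\emph{The noise response of $F$.} By Lemma~\ref{l:closure}, outside an event of probability $s4^t\sqrt\eps=\delta/2$ we have $h^*_g(Z_q)=h_g(Z_q)$ for all gates. Induction then gives $\tilde g(Z_q)\le h_g^*(Z_q)\le g(Z_q)$. Therefore
\[
\rho_q(F)\le\rho_q(f)+\delta/2\le\tfrac34.
\]
The union of $m:=\lfloor\Gamma/2\rfloor\ge\Gamma/4$ independent copies of $Z_{2p}$ is Bernoulli noise of rate at most $q$. Since $F$ is nondecreasing, $1-\rho_q(F)\le(1-\rho_{2p}(F))^m\le e^{-m\rho_{2p}(F)}$. Using $-\log(1-u)\le2u$ on $[0,\frac34]$, we obtain
\[
\rho_{2p}(F)\le8\rho_q(F)/\Gamma.
\]

\emph{The cost of $\cG_1$.} Let $X$ count the members of $\cG_1$ contained in $Z_{2p}$, so that $X>0$ exactly when $F(Z_{2p})=1$. Fix $A\in\cG_1$ and group the members $A'$ of $\cG_1$ according to $K=A'\cap A$. By Lemma~\ref{l:count} and $2rp\le\frac12$,
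\[
\bE[X\mid A\subseteq Z_{2p}]=\sum_{A'\in\cG_1}(2p)^{|A'\setminus A|}
\le\sum_{K\subseteq A}\sum_{k\ge0}(2rp)^k\le2^{|A|+1}.
\]
Jensen's inequality now gives
\[
\rho_{2p}(F)=\sum_{A\in\cG_1}(2p)^{|A|}\,\bE\big[X^{-1}\mid A\subseteq Z_{2p}\big]\ge\tfrac12c_p(\cG_1).
\]
Hence $c_p(\cG_1)\le16(\rho_q(f)+\delta/2)/\Gamma\le16\rho_q(f)/\Gamma+\delta/2$. Adding the two costs completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{t:learn} and Corollary~\ref{c:global}}

\begin{lem}[properties of the two rules]\label{l:rules}\eod
Under either rule, $\wt\ge\bb$ and $\|\wt\|_1\le\frac32\omega$ at all times, and every online update satisfies $0\le\Delta\wt_A\le\wt_A$. Given the past and an input $\x$ with $\nu=1$,
\[
\bE[\Delta\wt_A]\ \ge\ \alpha\,\wt_A\,\phi_A(\x)\cdot\bP(y=0).
\]
An offline phase that follows $J$ updates multiplies each weight by at least $e^{-J/D}$.
\end{lem}

\begin{proof}
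Neither phase takes a weight below its floor. Each update adds $\alpha$ to $\|\wt\|_1$, and there are at most $D$ updates between offline phases. So $\|\wt\|_1\le\omega+\alpha D=\frac32\omega$.

For the causal rule, $\alpha=\frac{\omega}{4M}\le\wt_A$. For the shared rule, $V(\x)\ge\wt_\emptyset\ge\frac\omega4$ and $\alpha\phi_A(\x)\le\frac\omega4$. In both cases $\Delta\wt_A\le\wt_A$.

Write $V=V(\x)$. Given a spike, synapse $A$ triggered it with probability $\wt_A\phi_A(\x)/V$. Both rules therefore have mean update $\alpha\wt_A\phi_A(\x)(1-e^{-V})/V$, and $(1-e^{-V})/V\ge e^{-V}=\bP(y=0)$.

Finally, $\|\bb\|_1=\omega/2$. After $J$ updates we have $\|\wt-\bb\|_1=\omega/2+\alpha J$, and so $1/\lambda=1+J/D\le e^{J/D}$. The new weights are at least $\lambda\wt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:learn}]
(i) For a fresh $(p,d)$-sparse input, $\bE\phi_A(\x)\le1$ for every synapse. Hence $\bP(y=1)\le\bE V(\x)\le\|\wt\|_1\le\frac32\omega$.

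(ii) Let $\cG$ be the cover of $f$ from Theorem~\ref{t:cover}, and write $c=c_p(\cG)\le\kappa(f)$. Every member of $\cG$ indexes a synapse. By Lemma~\ref{l:rules}, the potential
\[
\Phi:=\sum_{A\in\cG}p^{|A|}\log\frac{4M\wt_A}{\omega}
\]
stays in $[0,c\log(6M)]$ and never decreases online. Consider a presentation with $\nu=1$ and $f(\x)=1$. Some $A\in\cG$ is contained in $\x$, so that $p^{|A|}\phi_A(\x)=1$. Since $\log(1+u)\ge u/2$ on $[0,1]$, we have, conditionally on the past and the input,
\[
\bE[\Delta\Phi]\ \ge\ p^{|A|}\cdot\frac{\bE[\Delta\wt_A]}{2\wt_A}\ \ge\ \frac\alpha2\cdot\bP(y=0).
\]
The offline phases inside $I$ follow at most $n+D$ updates in total. Together they lower $\Phi$ by at most $c(n+D)/D$. If $Y$ is the number of misses counted in the theorem, it follows that
\[
\frac\alpha2\,\bE Y\le c\log(6M)+c\Big(1+\frac nD\Big).
\]
Substituting $\alpha=\omega/(2D)$ and using $6e\le17$ gives $\bE Y\le\frac{4c}\omega(n+n_0)$.
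\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:global}]
We have $\Gamma\ge81$, so $\omega\le\frac23$. For any $f\in\cF_{s,q}$,
\[
\nu y\ \ge\ \nu f(\x)-\bO_{\nu=1,\,f(\x)=1,\,y=0}-\bO_{\nu=-1,\,y=1}.
\]
By Theorem~\ref{t:learn}(ii) and $\kappa(f)\le9/\Gamma$, the first indicator has average expectation at most $72/(\Gamma\omega)=12/\sqrt\Gamma$. The current pair is independent of the current weights. Given those weights, the second indicator therefore has expectation at most
\[
\sum_A\wt_A\,p^{-|A|}\,\bP(\nu=-1,\ A\subseteq\x)\le\tfrac32\omega=9/\sqrt\Gamma.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}
\label{a:lower}

The assumption in part (ii) is as follows. There are a constant $\gamma\in(0,1]$ and keyed functions $\{0,1\}^L\to\{0,1\}^L$, computed by Boolean circuits of size $L^{O(1)}$. For all large $L$, no oracle circuit of size $2^{L^\gamma}$ distinguishes the function with a random key from a uniformly random function with advantage more than $2^{-L^\gamma}$.

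We hide a random list of small patterns in a quiet circuit. Throughout, $o(1)$ refers to $s\to\infty$, uniformly over the permitted $p$ and $\Gamma$. Put
\[
k:=\Big\lfloor\frac{\log s}{8\log\Gamma}\Big\rfloor,\qquad
R:=\lceil\Gamma^5\rceil,\qquad
\ell:=\Big\lceil\frac{20k}{pR}\Big\rceil,\qquad
N:=R\ell,
\]
and divide the lines into $R$ groups of size $\ell$. Since $\Gamma\le s^{1/40}$, we have $k\ge5$ and $k\ge\log s/(10\log\Gamma)$. In particular $n^*\le p^{-k/4}$. For large $s$,
\[
20k\le pN\le21k\le\Gamma,\qquad qN\le\Gamma^2,\qquad N\le\min(p^{-2},s^{3/5}),\qquad R^k\le\Gamma^{6k}\le s^{3/4}.
\]
Call an input \emph{simple} if it has at most one spike in each group. A \emph{pattern} is a simple input with exactly $k$ spikes.

\begin{lem}[storing a list of patterns]\label{l:store}\eod
For any set of marked patterns there is an excitatory circuit of size at most $s$ which, on simple inputs, fires exactly when the input contains a marked pattern.
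\end{lem}

\begin{proof}
We adapt Rosenbloom's construction for slice functions \cite{rosenbloom}. Number the lines in each group $1,\dots,\ell$. For group $a$, let $u_a$ be the largest value of $j$, and $v_a$ the largest value of $\ell+1-j$, over its spiking lines $j$. Both are $0$ if the group is silent. This takes at most $2N$ gates.

For each choice of groups $a_1<\dots<a_k$, compute
\[
U=\sum_{i}(\ell+1)^iu_{a_i}\quad\text{and}\quad W=\sum_i(\ell+1)^iv_{a_i}.
\]
Add one gate that fires if $U\ge U(T)$ and $W\ge W(T)$ for some marked pattern $T$ in these groups. This gate is nondecreasing in $(U,W)$. On a simple input, each $u_a+v_a$ is $0$ or $\ell+1$, so $U+W\le U(T)+W(T)$. The two inequalities thus force $U=U(T)$, which means $T\subseteq\x$ by uniqueness of base $\ell+1$ expansions. Conversely, $T\subseteq\x$ gives equality in both.

The output is the OR of these gates. The total size is at most $2N+2kR^k\le s$.
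\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
(i) Let $\eta:=2^{-m}$, where $m:=\lceil(2k+1)\log_2\Gamma\rceil$, so that $\Gamma^{-3k}\le\eta\le\Gamma^{-2k-1}$. Mark each pattern independently with probability $\eta$, and let $f$ be the circuit of Lemma~\ref{l:store}. Over the marking and the noise,
\begin{equation}
\label{e:quiet}
\bP\big(Z_q\text{ is not simple or contains a marked pattern}\big)\le\frac{(qN)^2}{2R}+(qN)^k\eta\le\frac2\Gamma.
\end{equation}
By Markov's inequality, $f\in\cF_{s,q}$ with probability $1-o(1)$.

Let $\mu$ be the law of $Z_p$ conditioned on being simple and having at least $k$ spikes. This event has probability at least $0.9$, by the same collision bound and Chebyshev's inequality. The \emph{head} of a sample from $\mu$ is the pattern formed by its first $k$ spiking lines. Call the sample marked if its head is marked. Then $f$ fires on every marked sample.

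Suppose a learner uses $n\le p^{-k/4}$ samples, and consider the following game. Draw $n':=\lceil\Gamma(n+1)/\eta\rceil$ samples from $\mu$, and \emph{abort} if fewer than $n+1$ are marked. Otherwise give the first $n$ marked samples to the learner and toss a fair bit $\beta$. The test input is the next marked sample if $\beta=1$, and a fresh sample from $\mu$ if $\beta=0$. The learner \emph{wins} if there is no abort and it outputs $\beta$.

Each pattern is the head of a sample with probability at most $p^k/0.9$. Since $\Gamma\le p^{-1/20}$ and $k\ge5$, we have $n'\le4p^{-0.41k}$. So the $n'$ heads are distinct with probability $1-o(1)$. The game can therefore be coupled, with failure probability $o(1)$, to one in which the samples are marked by independent coins of bias $\eta$. In that game an abort has probability $o(1)$, by Chebyshev's inequality, and what the learner sees is independent of $\beta$. Hence
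\begin{equation}
\label{e:win}
\bP(\text{abort})=o(1)\quad\text{and}\quad\bP(\text{win})\le\tfrac12+o(1).
\end{equation}

On the other hand, fix a marking with $f\in\cF_{s,q}$ and condition on there being no abort. The first $n+1$ marked samples are then i.i.d.\ from a distribution supported on $\{f=1\}$. The learner outputs $1$ with probability at least $\frac23$ if $\beta=1$, and at most $\frac13/0.9$ if $\beta=0$. So it wins with conditional probability at least $0.64$. Thus $\bP(\text{win})\ge0.64-o(1)$, contradicting \eqref{e:win}.

(ii) Take $L:=\lceil(\log s)^{3/\gamma}\rceil$ and a random key. Encode a pattern by listing its groups and line numbers in binary, which takes $O(\log^2s)$ bits, and pad to length $L$. Mark the pattern if the first $m$ bits of the keyed function vanish on its code.

We replace Lemma~\ref{l:store} by a network of ANDs and ORs, which are selectrons. For each group and each binary digit, take the OR of the lines whose number has a $1$ in that digit, and the OR of those that have a $0$. If the group contains exactly one spike, these give the digits of its number and their negations. For each choice of $k$ groups, De Morgan's laws then give an AND/OR circuit of size $L^{O(1)}$ that tests for a mark. Take its AND with the condition that all $k$ groups contain a spike, and finally take the OR over all choices of groups. The network is correct on simple inputs and has $O(N\log N)+R^kL^{O(1)}\le s$ synapses.

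Suppose a learner runs in time at most $p^{-k/4}=\exp(O(\log^2s))$. It reads at most that many samples. The experiment in \eqref{e:quiet} and the game can be simulated, up to error $o(1)$, by circuits of size $\exp(O(\log^2s))\le2^{L^\gamma}$ with oracle access to the keyed function. A uniformly random function gives the independent marking of part (i). So \eqref{e:quiet} and \eqref{e:win} remain true, up to $o(1)$, for a random key. The same contradiction follows.
\end{proof}

\section{Proof of Theorem~\ref{t:gap}}

Part (i) is the usual coupon collector example for spread families \cite{alwz, bcw}. Part (ii) hides information in the middle layer of the cube, as in \cite{rosenbloom, dlmsww}.

\begin{proof}
(i) For $m\ge2$, take $m$ groups of $m$ lines, and let $f$ fire when every group contains a spike. This is a two-layer selectron network with $s=m^2+m\le m^3$ synapses. Let $q=(\log m)/(4m)$. A group is silent with probability $(1-q)^m\ge e^{-2qm}=m^{-1/2}$, so $\rho_q(f)\le e^{-\sqrt m}\le\frac12$.

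Let $P$ choose one line from each group, uniformly and independently. If $\Gamma\le\frac1{12}\log s$, then $p\ge1/m$, and so $P(A\subseteq\x)\le p^{|A|}$ for \emph{every} set $A$. A union bound shows that every cover has cost at least $1$. The neuron spikes with probability at most $\bE V(\x)\le\|\wt\|_1\le\frac32\omega$, by Lemma~\ref{l:rules}.

(ii) Let $\ell$ be large and even, and take $\ell^2$ groups of $\ell$ lines, so that $N=\ell^3$. Call a subset of $\{1,\dots,\ell\}$ \emph{balanced} if it has $\ell/2$ elements. The balanced sets form a fraction $\sigma\ge(2\ell)^{-1/2}$ of all subsets. Mark a uniformly random half of them.

Say that a group is \emph{on} if it has more than $\ell/2$ spikes or its spikes form a marked set. To compute this, form $U=\sum_j2^j\x_j$ and $W=\sum_j(2^\ell-2^j)\x_j$ over the group. Then $U+W$ is $2^\ell$ times its number of spikes. As in Lemma~\ref{l:store}, the group is on exactly when $U+W>2^{\ell}\ell/2$, or $U\ge U(T)$ and $W\ge W(T)$ for some marked $T$. Let $f$ fire when at least a fraction $\frac12+\frac\sigma4$ of the groups are on. Its size is at most $3N$.

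Let $P'$ be obtained from $Z_{1/2}$ by replacing the content of each balanced group with an independent, uniformly chosen marked set. A group is on with probability $\frac12$ under $Z_{1/2}$, and $\frac12+\frac\sigma2$ under $P'$. By Hoeffding's inequality, both $\rho_{1/2}(f)$ and $P'(f=0)$ are at most $\exp(-\ell^2\sigma^2/8)\le e^{-\ell/16}$. Let $P$ be $P'$ conditioned on $f=1$.

Suppose $n\le e^{\ell/20}$. Then $n+1$ samples from $P$ are within $o(1)$ in total variation of $n+1$ samples from $P'$. These contain at most $(n+1)\ell^2$ balanced sets. With probability $1-o(1)$ the balanced sets are distinct, and averaged over the marking they then form a uniformly random sequence of distinct balanced sets. The same is true of samples from $Z_{1/2}$. So, averaged over the marking, the learner's view is within $o(1)$ of $n+1$ independent copies of $Z_{1/2}$, for either kind of test input. Its probabilities of outputting $1$ in the two cases cannot differ by $\frac13$.
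\end{proof}

\end{document}
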